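# FedCap: Competing with the Best Subset of Clients Given a Clipped-Loss Trainer, at a Ratio That Is Optimal under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a client with corrupted data can look just like a client with unusual data. FedSRC lets clients with high loss withdraw, in the hope of recovering the model that the best subset of clients would have trained. We determine how closely this goal can be met with no assumption on the data. Suppose that a trainer can minimize a sum of per-example clipped losses over the model class; for classification error, this is weighted empirical risk minimization. We give a self-regulating protocol, FedCap, for the 0–1, absolute, squared and cross-entropy losses. It makes logarithmically many trainer calls and returns an ensemble. After a fraction $\beta>2\epsilon$ of the clients is discarded, the ensemble's total loss is at most

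$$\frac{1-\beta}{1-\epsilon-\epsilon/\beta}$$

times that of the best model on its best $1-\epsilon$ fraction of clients, up to the trainer's error and an arbitrarily small slack. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, no polynomial-time algorithm has a smaller ratio for any of these losses, and none has a finite ratio when $\beta<2\epsilon$. We also prove, in a black-box model, that weighting only whole clients can require exponentially many trainer calls to improve on the guarantee of unweighted training.

## 1 Introduction

**Motivation.** Some FL clients hold data that harms the shared model, and the server can neither inspect nor identify them. FedSRC (Anonymous, n.d.) proposes that clients regulate themselves. Each client reports its loss anonymously, the server broadcasts a threshold, and clients above it sit out the round. The aim is to remove the clients whose inclusion worsens the trained model. Its authors note two obstacles: finding these clients by retraining is too expensive, and loss does not separate bad data from heterogeneous data. They also observe that blocking too many clients is safer than blocking too few.

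This leaves a basic question. *When clients are arbitrarily heterogeneous, how close can any method come to the best subset of clients in hindsight, and how many extra clients must it give up?*

**Limitations of existing approaches.** The analysis of FedSRC assumes strong convexity, concerns an objective that still includes the bad clients, and leaves a bias term. Robust aggregation bounds depend on how much the honest clients' gradients differ (Karimireddy et al., 2022; Allouah et al., 2023). Guarantees for general model classes assume that good clients share a distribution, at least approximately (Konstantinov et al., 2020; Jain & Orlitsky, 2020), or a labeling function (Qiao, 2018). The closest result comes from adversarially robust learning (Feige et al., 2015; Ahmadi et al., 2023). In our terms, it covers classification when the best model makes no error at all on the retained clients.

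**Our contribution.** Let the benchmark discard a fraction $\epsilon$ of the clients and the algorithm a fraction $\beta$. Define

$$\rho(\epsilon,\beta)=\begin{cases}\dfrac{1-\beta}{1-\epsilon-\epsilon/\beta}, & 2\epsilon\le\beta<1,\\[2mm] \infty, & \beta<2\epsilon.\end{cases}\tag{1}$$

1. *Self-regulation approaches $\rho$ whenever $\beta>2\epsilon$* (Theorem 1). This needs a clipped-loss trainer and a loss that is unimodal in each coordinate of the prediction. The data and model class are arbitrary, and losses may be unbounded.
2. *The ratio $\rho$ is optimal in polynomial time*, assuming the Small-Set Expansion Hypothesis (SSEH) and P ≠ NP (Theorem 2). This holds for each of the four standard losses, even for a central algorithm that sees all the data and has an efficient exact trainer. Under the same assumptions, returning a single model of the class admits no finite ratio in general.
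3. *Client selection alone is insufficient* (Theorem 3). In the worst case, a protocol that reaches the model class only by weighting whole clients needs exponentially many calls to improve on unweighted training. This bound uses no complexity assumption.

Under SSEH, the first two results determine the best ratio for every $\beta\ne2\epsilon$. Access to identities and raw data does not improve it.

## 2 Preliminaries

### 2.1 Federated Learning with Discarded Clients

**Problem formulation.** Each of $K$ clients holds $m$ examples $(x_{ki},y_{ki})$. For a loss $\ell$ with values in $[0,\infty]$, the loss of a predictor $h$ at client $k$ is

$$F_k(h)=\frac1m\sum_{i=1}^m\ell(h(x_{ki}),y_{ki}).$$

We write $\mathbb E_k$ and $\mathbb E_{k,i}$ for uniform averages and set $0\cdot\infty=0$. For nonnegative $f=(f_k)$, the *trimmed loss* is

$$R_\beta(f)=\min\big\{\mathbb E_k[w_kf_k]:\ 0\le w_k\le1,\ \mathbb E_kw_k=1-\beta\big\}=\int_0^\infty\big(\Pr_k[f_k>s]-\beta\big)_+\,ds.\tag{2}$$

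Both expressions remove the largest $\beta$ fraction of the values. We abbreviate $R_\beta((F_k(h))_k)$ to $R_\beta(h)$. For a model class $\mathcal H$, the benchmark is

$$\mathrm{OPT}=\inf_{h\in\mathcal H}R_\epsilon(h).$$

For every set $\mathcal G$ of at least $(1-\epsilon)K$ clients, $\mathrm{OPT}\le\inf_h\frac1K\sum_{k\in\mathcal G}F_k(h)$. We therefore need not decide which clients count as good.

**The trainer.** Given positive caps $c=(c_{ki})$, the clipped objective is

$$L_c(h)=\mathbb E_{k,i}\min\{\ell(h(x_{ki}),y_{ki}),\,c_{ki}\}.$$

It is a sum over individual examples and involves no choice of clients. For the 0–1 loss it is the classification error with weights $\min\{c_{ki},1\}$. We treat the federated routine that minimizes it as a black box.

### 2.2 Self-Regulation under Heterogeneity

**Loss thresholds.** FedSRC can be viewed as alternating between the model and the weights in (2). This can stall on very simple data. Suppose that each good client has a fraction $\kappa<\epsilon$ of its examples at an input $x$ with label 1, and that its other examples are easy. The remaining $\epsilon$ fraction of clients hold only $(x,0)$. Exact training under the 0–1 loss predicts 0 at $x$. The bad clients then have zero loss, good clients withdraw first, and retraining predicts 0 again. Yet $\mathrm{OPT}=0$.

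**Challenges.** A client that has captured the model has low loss, so the protocol must track its influence over time. It must also obtain a good predictor from trained models that may each be poor on most clients.

## 3 Our Solution

### 3.1 FedCap: Self-Regulation through Loss Caps

**Caps and scores.** Every example has a cap, which limits its influence on training. The cap grows when the example's loss exceeds it. A client's *score* is its average cap. The $\epsilon$ fraction of clients with the highest scores apply a downward correction to all their caps.

**Pooling.** Predictions are vectors in $\mathbb R^r$. Given $h_1,\dots,h_T$ and $\theta\in(0,1)$, let $H_\theta(x)$ take the $\lceil\theta T\rceil$-th smallest of $h_1(x),\dots,h_T(x)$ in each coordinate. There are at most $T$ distinct predictors $H_\theta$.

**Algorithm 1: FedCap**

> **Input:** $\epsilon,\beta$, step $\eta$, accuracy $\delta$, rounds $T$. Every client sets $c^1_{ki}=\eta T\delta$.
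>
> **for** $t=1,\dots,T$ **do**
>
> 1. **Training.** Run the trainer on $L_{c^t}$ to obtain $h_t$.
> 2. **Score (Client).** Send $s_k^t=\frac1m\sum_ic_{ki}^t$ without an identifier.
> 3. **Threshold (Server).** Broadcast $\tau$ and a tie value $b\in[0,1]$. Client $k$ sets $b_k^t$ to $1$, $b$ or $0$ according as $s_k^t$ is above, at or below $\tau$. The server chooses $\tau,b$ so that $\mathbb E_kb_k^t=\epsilon$.
> 4. **Self-regulation (Client).** Set $o_{ki}^t=\mathbf 1\{\ell(h_t(x_{ki}),y_{ki})>c_{ki}^t\}$ and
> $$c_{ki}^{t+1}=c_{ki}^t\big(1+\eta(o_{ki}^t-b_k^t)\big).$$
>
> **end for**
>
> **Output:** Clients report their losses on the predictors $H_\theta$ without identifiers. The server returns one with the smallest $R_\beta$.

**Overhead.** Apart from training, a round costs each client one inference pass and one uploaded number. The exchange of scores for a threshold is that of FedSRC, with the average cap in place of the loss.

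### 3.2 Theoretical Analysis

**Assumption 1.** *For every choice of caps, the trainer returns $h\in\mathcal H$ with $L_c(h)\le\inf_{\mathcal H}L_c+\delta$.*

**Assumption 2.** *The loss has the form $\ell(p,y)=\sum_{j=1}^r\ell_j(p_j,y)$, where each $\ell_j(\cdot,y)$ is nonnegative and its sublevel sets are intervals.*

The absolute and squared losses satisfy Assumption 2. So does the 0–1 loss for any number of classes, with the classes numbered in any order.

For cross-entropy, use the following loss on $[0,1]^r$:

$$\ell(p,y)=(p_y-1-\ln p_y)+\sum_{j\ne y}p_j.$$

It satisfies Assumption 2 and equals $-\ln p_y$ on probability vectors. If a pooled vector has sum $Z>0$, then $-\ln(p_y/Z)\le-\ln p_y+Z-1=\ell(p,y)$. Normalizing the output therefore preserves every upper bound. If $Z=0$, the loss is infinite and any output may be used.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\epsilon,\delta>0$, and $\mathrm{OPT}<\infty$. Let $0<\eta\le1/8$, $\epsilon'=(1+6\eta)\epsilon$ and $2\epsilon'<\beta<1$. If*

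$$T\ge\frac2{\eta^2}\ln\!\Big(Km\Big(2+\frac{\mathrm{OPT}}\delta\Big)\Big),$$

*then, for arbitrary client data, the output $H$ of FedCap satisfies*

$$R_\beta(H)\le\frac{\rho(\epsilon',\beta)}{1-2\eta}\,(\mathrm{OPT}+2\delta).\tag{3}$$

Any upper bound on OPT, such as the loss of the initial model, can be used to set $T$. All proofs are in Appendix A.

The guarantee extends to unseen clients. For a population of clients, define $R_\beta$ by the integral in (2).

**Corollary 1.** *In Theorem 1, let $\mathcal H$ be a binary class of VC dimension $D\ge1$ under the 0–1 loss, and set $T$ using $\mathrm{OPT}\le1$. Let $K\ge2$ clients be drawn independently from any population. With probability $1-\xi$, (3) holds for the population values of $R_\beta$ and $\mathrm{OPT}$ after adding*

$$O\Big(\sqrt{\big(DT\ln(Km)+\ln(1/\xi)\big)/K}\Big).$$

**Effect of heterogeneity.** The bound contains no dissimilarity or curvature constant. Differences between clients matter only through the loss of the best model on the clients it retains.

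**Effect of the blocking percentage.** The ratio is 2 at $\beta=2\epsilon$ and decreases as $\beta$ grows. For the *mean* loss of the retained clients, the corresponding ratio is $(1-\epsilon)/(1-\epsilon-\epsilon/\beta)$. At $\epsilon=1\%$, this is about $1.25$ for $\beta=5\%$ and $1.11$ for $\beta=10\%$. Only the output step uses $\beta$, so one run serves all $\beta>2\epsilon'$.

## 4 Evaluation

### 4.1 Settings

We evaluate FedCap by proving lower bounds for its competitors.

**Models and losses.** A *lookup table* assigns an arbitrary prediction to each input in a finite set. We use labels in $\{0,1\}$ with the 0–1, absolute, squared or cross-entropy loss.

This class has a polynomial-time trainer. At each input, enumerate how many examples of each label stay unclipped, assign this role to those with the largest caps, and solve the resulting one-dimensional problem. FedCap therefore needs only polynomially many arithmetic operations on this class.

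**Complexity assumption.** SSEH (Raghavendra & Steurer, 2010) asserts that it is NP-hard to tell whether a graph has a small set with almost no edge expansion, or all sets of that size expand almost perfectly. We use only the following consequence.

**Fact 1** (Manurangsi, 2018). *Assume SSEH and fix $\zeta>0$. Given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish between these cases:*

- *It contains a complete bipartite subgraph with at least $(1/2-\zeta)N$ vertices on each side.*
- *It contains none with at least $\zeta N$ vertices on each side.*

**Benchmark algorithms.** We first compare with all polynomial-time algorithms. We then compare with *selection protocols*, which idealize client selection and client reweighting. A selection protocol sees all data and identities, has unlimited computation, and may output any predictor, even a randomized one. Its only access to $\mathcal H$ is to choose $w\in\mathbb R_{\ge0}^K$ and receive a minimizer of $\sum_kw_kF_k(h)$.

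### 4.2 Results

**Comparison with polynomial-time algorithms.**

**Theorem 2.** *Assume SSEH and P ≠ NP, and fix $\epsilon,\beta\in(0,1)$.*

*(a) Fix any of the four losses and any finite $\rho'<\rho(\epsilon,\beta)$. For lookup tables, no polynomial-time algorithm always returns $H$ with*

$$R_\beta(H)\le\rho'\,\mathrm{OPT}+1/m.\tag{4}$$

*(b) For the 0–1 loss, there is a family of classes with polynomial-time exact trainers for which no polynomial-time algorithm always returns $H\in\mathcal H$ satisfying (4), for any constant $\rho'$.*

For $\beta>2\epsilon$, Theorem 1 achieves (4) for every $\rho'>\rho(\epsilon,\beta)$, so the two results match. Part (a) also gives a worst-case reason to block too many clients: blocking exactly an $\epsilon$ fraction admits no finite ratio. Part (b) shows that the output must in general leave the model class.

**Comparison with client selection.** If $\mathrm{OPT}=0$ under the 0–1 loss, some model has average loss at most $\epsilon$. Unweighted training then gives $R_\beta\le(1-\beta)\epsilon$, up to sampling error. Selection cannot improve this guarantee.

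**Theorem 3.** *Fix $0<\epsilon\le1/2$, $\beta\in(0,1)$ and $\delta>0$. There are $m$ and $c>0$ such that the following holds for all large $D$ and every $K$. For every selection protocol that samples $K$ clients and makes at most $e^{cD}$ calls, there are a binary class of VC dimension at most $D+1$, an exact trainer, and a population with $\mathrm{OPT}=0$, on which*

$$R_\beta(H)\ge(1-\beta)\epsilon-\delta$$

*with probability at least $1-\delta$. Here $R_\beta$ is the population trimmed 0–1 loss.*

For $\beta>2\epsilon$, Corollary 1 shows that FedCap drives the same quantity to zero as $K$ grows.

## 5 Related Work

*Trimmed losses.* Trimmed estimation goes back to Rousseeuw (1984). Shen & Sanghavi (2019) analyze alternating minimization for generalized linear models under distributional assumptions. Barratt et al. (2019) study the clipped objectives that we give to the trainer.

*Corrupted sources.* Konstantinov et al. (2020) and Jain & Orlitsky (2020) obtain additive excess-risk bounds when good sources share a distribution. Qiao (2018) allows different marginals with a common labeling function, and searches over subsets of users. Blanc (2026) and Klivans et al. (2026) attain optimal error when individual examples are contaminated, the latter with an empirical risk minimization oracle. These works do not give an efficient approximation to (2) on arbitrary client data.

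*Reductions to weighted training.* Feige et al. (2015) reweight examples within groups by multiplicative updates. Ahmadi et al. (2023) show that the resulting majority vote errs somewhere in at most about twice as many groups as the best hypothesis does. Read with clients as groups, this gives the threshold $2\epsilon$ of Theorem 1 for the 0–1 loss when $\mathrm{OPT}=0$. It gives no guarantee when every model makes an error at every client. Theorem 1 covers that regime and unbounded losses.

*Borrowed techniques.* Pooling by order statistics appears in regression boosting (Kégl, 2003). Our count of cap violations resembles the analysis of adaptive conformal inference (Gibbs & Candès, 2021). Threshold rounding gives bicriteria guarantees for cut problems (Hayrapetyan et al., 2005), with the same shape as (1) when $\epsilon$ and $\beta$ are small. The barrier at $\beta=2\epsilon$ is that of vertex cover (Khot & Regev, 2008). To our knowledge, the curve (1), the rounding that attains it, and the matching reduction are new.

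## 6 Concluding Remarks

Given a clipped-loss trainer, clients that see only trained models and a common threshold can compete with the best subset of clients on arbitrary data, provided that $\beta>2\epsilon$. Under SSEH and P ≠ NP, no polynomial-time central algorithm achieves a better worst-case ratio.

**Limitations.** Theorem 1 is a reduction. Minimizing clipped losses can itself be hard, and the trainer's error enters (3). FedCap trains several models and needs all clients to keep state and participate, so it does not reproduce FedSRC's resource savings. Clients may hold arbitrary data but must follow the protocol. Anonymity means that the server uses no identifiers; we prove no formal privacy guarantee. The discarded clients may include good ones. We give no upper bound at exactly $\beta=2\epsilon$, and we report no experiments.

## References

S. Ahmadi, A. Blum, O. Montasser, and K. Stangl. Agnostic multi-robust learning using ERM. arXiv:2303.08944, 2023.

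Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.

Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript, n.d.

S. Barratt, G. Angeris, and S. Boyd. Minimizing a sum of clipped convex functions. arXiv:1910.12342, 2019.

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

U. Feige, Y. Mansour, and R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.

A. Jain and A. Orlitsky. A general method for robust learning from batches. arXiv:2002.11099, 2020.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

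B. Kégl. Robust regression by boosting the median. *COLT*, 2003.

S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 2008.

A. Klivans, K. Stavropoulos, S. Tikhonov, and A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

N. Konstantinov, E. Frantar, D. Alistarh, and C. Lampert. On the sample complexity of adversarial multi-source PAC learning. *ICML*, 2020.

P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms*, 11(1):10, 2018.

M. Qiao. Do outliers ruin collaboration? *ICML*, 2018.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

P. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 1984.

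Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## A Theoretical Analysis

### A.1 Preliminary Lemmas

Write $\ell_{ki}^t=\ell(h_t(x_{ki}),y_{ki})$. The first lemma bounds the total loss below the caps and the number of rounds in which each example exceeds its cap.

**Lemma 1.** *Under the hypotheses of Theorem 1, put $d_k=(1+6\eta)\frac1T\sum_tb_k^t$. Then $\mathbb E_kd_k=\epsilon'$, and*

$$\frac1T\sum_t\mathbb E_{k,i}\big[\ell_{ki}^t(1-o_{ki}^t)\big]\le\mathrm{OPT}+2\delta,\tag{5}$$

$$\frac1T\sum_to_{ki}^t\le\eta+(1-2\eta)d_k\quad\text{for all }k,i.\tag{6}$$

*Proof.* The value of $\mathbb E_kd_k$ follows from $\mathbb E_kb_k^t=\epsilon$. Among vectors in $[0,1]^K$ with mean $\epsilon$, the vector $b^t$ maximizes $\mathbb E_k[b_ks_k^t]$. Hence, for any $h\in\mathcal H$ and $w\in[0,1]^K$ with mean $1-\epsilon$,

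$$L_{c^t}(h)\le\mathbb E_k\big[w_kF_k(h)+(1-w_k)s_k^t\big]\le\mathbb E_k[w_kF_k(h)]+\mathbb E_k[b_k^ts_k^t].$$

Taking the infimum and applying Assumption 1 gives

$$L_{c^t}(h_t)-\mathbb E_k[b_k^ts_k^t]\le\mathrm{OPT}+\delta.$$

For each example, the update rule gives the identity

$$\min\{\ell^t,c^t\}-b^tc^t=\ell^t(1-o^t)+c^t(o^t-b^t)=\ell^t(1-o^t)+\frac{c^{t+1}-c^t}\eta.$$

Average over examples, sum over $t$, and use $c^1=\eta T\delta$:

$$\sum_t\mathbb E_{k,i}\big[\ell^t_{ki}(1-o^t_{ki})\big]+\frac1\eta\mathbb E_{k,i}c_{ki}^{T+1}\le T(\mathrm{OPT}+2\delta).$$

The caps stay positive, so both terms on the left are nonnegative. This proves (5). It also shows that every example satisfies

$$\ln(c^{T+1}/c^1)\le\ln\big(Km(2+\mathrm{OPT}/\delta)\big)\le\eta^2T/2.$$

For $o,b\in[0,1]$,

$$\ln(1+\eta(o-b))\ge\ln(1+\eta o)+\ln(1-\eta b)\ge\frac{\eta o}{1+\eta}-\frac{\eta b}{1-\eta}.$$

Summing over the rounds gives

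$$\frac1T\sum_to^t\le\frac{\eta(1+\eta)}2+\frac{1+\eta}{1-\eta}\cdot\frac1T\sum_tb^t.$$

Finally, $(1-\eta)(1-2\eta)(1+6\eta)=1+3\eta-16\eta^2+12\eta^3\ge1+\eta$ for $\eta\le1/8$. This proves (6). □

The second lemma bounds the loss of pooled predictions, whatever happens in the rounds where the cap was exceeded.

**Lemma 2.** *Suppose Assumption 2 holds. Fix $(x,y)$, numbers $0\le d\le a<1/2$, and $J\subseteq[T]$ with $|J|\le dT$. Then*

$$\frac{1-a-d}{1-2a}\int_a^{1-a}\ell(H_\theta(x),y)\,d\theta\le\frac1T\sum_{t\notin J}\ell(h_t(x),y).$$

*Proof.* Both sides are linear in $\ell$, and $\ell_j=\int_0^\infty\mathbf 1\{\ell_j>s\}\,ds$. It therefore suffices to treat one coordinate and the loss $\mathbf 1\{p\notin I\}$, where $I$ is an interval.

Let $u$ be the fraction of rounds with $h_t(x)\notin I$. The right side is at least $(u-d)_+$. Since $H_\theta(x)$ is nondecreasing in $\theta$, the set $\{\theta:H_\theta(x)\notin I\}$ consists of an initial and a final segment of $(0,1)$, with lengths $u_1+u_2=u$. Its measure $z$ inside $(a,1-a)$ satisfies

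$$z\le(u_1-a)_++(u_2-a)_+\le(u-a)_+,\qquad z\le1-2a.$$

If $z=0$, the claim is immediate. Otherwise the left side equals

$$z+(a-d)\frac z{1-2a}\le(u-a)+(a-d)=u-d.\qquad\square$$

The third lemma selects one quantile for all clients and produces the constant (1).

**Lemma 3.** *Let $d_k\ge0$ have mean $\epsilon>0$, and let $2\epsilon<\beta<1$. Suppose that measurable functions $f_k:(0,1)\to[0,\infty]$ and numbers $v_k\ge0$ satisfy*

$$\frac{1-a-d_k}{1-2a}\int_a^{1-a}f_k(\theta)\,d\theta\le v_k\qquad\text{whenever }d_k\le a<1/2.\tag{7}$$

*Then $\inf_\theta R_\beta(f(\theta))\le\rho(\epsilon,\beta)\,\mathbb E_kv_k$.*

*Proof.* The continuous function $a\mapsto\mathbb E_k\max\{d_k,a\}$ equals $\epsilon<\epsilon/\beta$ at zero and is at least $\epsilon/\beta$ at $a=\epsilon/\beta$. Choose $a\in(0,\epsilon/\beta]$ at which it equals $\epsilon/\beta$. Then $a<1/2$, and

$$\mathbb E_k\min\{d_k,a\}=a+\epsilon-\epsilon/\beta=a-(1-\beta)\epsilon/\beta\le\beta a.\tag{8}$$

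For $\theta\in(a,1-a)$, define

$$w_k(\theta)=\begin{cases}\dfrac{1-a-d_k}{1-2a},&d_k\le a,\\[2mm]\mathbf 1\{d_k<\theta<1-d_k\},&d_k>a.\end{cases}$$

With integrals taken over $(a,1-a)$, we have

$$\int w_kf_k\le v_k,\qquad\int w_k\ge1-d_k-\max\{d_k,a\}.\tag{9}$$

The first inequality is (7) at $a$ when $d_k\le a$, and (7) at $d_k$ when $a<d_k<1/2$. It is trivial when $d_k\ge1/2$. The second follows from the definition.

Put $M=(1-a)/(1-2a)$. Since $a\le1-a$,

$$M\Big(1-\frac{\min\{d_k,a\}}a\Big)\le w_k(\theta)\le M.$$

By (8), the mean $\bar w(\theta)=\mathbb E_kw_k(\theta)$ is at least $(1-\beta)M$. The weights $(1-\beta)w_k(\theta)/\bar w(\theta)$ thus lie in $[0,1]$ and have mean $1-\beta$. Writing $R^*=\inf_\theta R_\beta(f(\theta))$, we obtain from (2)

$$R^*\,\bar w(\theta)\le(1-\beta)\,\mathbb E_k[w_k(\theta)f_k(\theta)].$$

Integrating and applying (9) gives $R^*(1-\epsilon-\epsilon/\beta)\le(1-\beta)\mathbb E_kv_k$. The factor on the left is positive because $\epsilon$ and $\epsilon/\beta$ are both below $1/2$. □

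### A.2 Proof of Theorem 1

Let $\phi(\theta)=\eta+(1-2\eta)\theta$, take $d_k$ from Lemma 1, and set

$$f_k(\theta)=F_k(H_{\phi(\theta)}),\qquad v_k=\frac1{(1-2\eta)mT}\sum_{i,t}\ell_{ki}^t(1-o_{ki}^t).$$

Fix $k$ and $a\in[d_k,1/2)$. By (6), the set $J=\{t:o_{ki}^t=1\}$ has size at most $\phi(d_k)T$ for each $i$. Apply Lemma 2 with parameters $\phi(d_k)\le\phi(a)<1/2$, and average over $i$. The identities

$$1-\phi(a)=\phi(1-a),\qquad1-\phi(a)-\phi(d_k)=(1-2\eta)(1-a-d_k)$$

turn the result into (7). Lemma 3, applied with $\epsilon'$, and (5) now give

$$\min_\theta R_\beta(H_\theta)\le\rho(\epsilon',\beta)\,\mathbb E_kv_k\le\frac{\rho(\epsilon',\beta)}{1-2\eta}(\mathrm{OPT}+2\delta).\qquad\square$$

### A.3 Proof of Corollary 1

Consider the sets of clients $\{F(H)>s\}$, where $s\in[0,1]$ and $H$ is a quantile of $T$ members of $\mathcal H$. Single members of $\mathcal H$ are included. By Sauer's lemma, these sets induce at most $\Pi=(m+1)T(2Km+1)^{DT}$ patterns on $2K$ clients.

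By the inequality of Vapnik & Chervonenkis (1971), their empirical and population probabilities all agree within $\Delta$, except with probability $4\Pi e^{-K\Delta^2/8}$. On this event, (2) shows that every trimmed loss agrees within $\Delta$. Since $\rho(\epsilon',\beta)\le2$, passing to the population adds $O(\Delta)$ to (3). Choose $\Delta$ to make the failure probability $\xi$. □

### A.4 Proof of Theorem 2

We first strengthen Fact 1. Below, $\mu$ denotes the density of a vertex set, and graphs may have loops.

**Lemma 4.** *Assume SSEH, and fix $0<\delta<a\le1/2$. It is NP-hard to distinguish between the following cases for a graph on a vertex set $V$.*

- *Yes: There are disjoint $S,B\subseteq V$ with $\mu(S),\mu(B)\in[a-\delta,a]$ such that all neighbors of $S$ lie in $B$.*
- *No: Any two sets of density at least $\delta$, not necessarily disjoint, are joined by an edge.*

*Proof.* The largest atom of $\mathrm{Bin}(2j,1/2)$ tends to zero. We can therefore fix integers $j,t\ge1$ with

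$$\Pr[\mathrm{Bin}(2j,1/2)\ge j+t]\in(a-\delta,a).$$

Take an instance of Fact 1 with sides $P,Q$ and a sufficiently small $\zeta\le\delta/(2j)$. Write $p\perp q$ when $p\in P$ and $q\in Q$ are *not* adjacent. Let $V=P^j\times Q^j$. Join $(p,q)$ to $(p',q')$ when $p_i\perp q_i'$ and $p_i'\perp q_i$ for all $i$. This graph has polynomial size.

Suppose the large complete bipartite subgraph exists. Mark $\lceil(1/2-\zeta)N\rceil$ of its vertices on each side, and let $\sigma(u)$ count the marked coordinates of $u\in V$. A pair $p\perp q$ contains at most one marked vertex, so adjacent $u,u'$ satisfy $\sigma(u)+\sigma(u')\le2j$. Take $S=\{\sigma\ge j+t\}$ and $B=\{\sigma\le j-t\}$. For uniform $u$, the count $\sigma(u)$ is binomial with parameter within $\zeta$ of $1/2$ once $N$ is large. For small $\zeta$, both densities lie in $[a-\delta,a]$.

In the other case, any two sets of density at least $\zeta$ in $P$ and $Q$ contain a pair $p\perp q$. We claim that a product of $i$ relations with this property has the same property at density $i\zeta$.

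In a set of density at least $i\zeta$, at least a $\zeta$ fraction of the first coordinates have sections of density at least $(i-1)\zeta$. Given two such sets, choose a related pair of these first coordinates and apply induction to their sections. This proves the claim. After reordering coordinates, adjacency on $V$ is a product of $2j$ such relations, so the No case holds. □

The next lemma lets us treat the four losses together. A prediction for binary cross-entropy is the probability of label 1, so $\ell(0,0)=\ell(1,1)=0$ in all four cases.

**Lemma 5.** *Fix one of the four losses and an integer $1/\delta\ge2$. For large $n$, there are a prediction $p_0$ and a positive integer $W\le\mathrm{poly}(n)$ such that $\lambda=\ell(p_0,1)$ is finite and at least 1, and*

$$nW\ell(p_0,0)\le\delta\lambda,\qquad\ell(p,1)\le(1-\delta)\lambda\ \Longrightarrow\ W\ell(p,0)\ge\lambda/\delta.$$

*Proof.* For the 0–1, absolute and squared losses, take $p_0=0$ and $W=4/\delta^3$. Then $\lambda=1$, and $\ell(p,1)\le1-\delta$ implies $\ell(p,0)\ge\delta^2/4$.

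For cross-entropy, take $p_0=n^{-3/\delta}$ and $W=n^{3/\delta-1}$, so that $\lambda=(3/\delta)\ln n$. Then $nW\ell(p_0,0)\le2\le\delta\lambda$. If $\ell(p,1)\le(1-\delta)\lambda$, then $p\ge n^{3-3/\delta}$, and $W\ell(p,0)\ge Wp\ge n^2\ge\lambda/\delta$. □

**The clients.** Take a graph from Lemma 4 with $n=|V|$ large. The inputs are its vertices and one padding input. We use two kinds of clients.

- The *vertex client* for $u\in V$ holds $n$ copies of $(u,1)$, and $nW$ copies of $(x,0)$ for each neighbor $x$ of $u$.
- A *uniform client* holds one copy of $(x,1)$ for each $x\in V$.

Pad all clients to a common polynomial size $m$ with the padding input, labeled 0. Predicting 0 there costs nothing, so we may ignore it. In units of $n/m$, the two kinds of clients have losses

$$\ell(H(u),1)+W\sum_{x\sim u}\ell(H(x),0)\qquad\text{and}\qquad\frac1n\sum_{x\in V}\ell(H(x),1).\tag{10}$$

In these units the additive term in (4) is $1/n$, which is negligible. Replicate the vertex clients equally so that they form a rational fraction $\gamma>\beta$ of all clients. We choose $\delta$ small after fixing $\gamma$.

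In the Yes case, let $h$ predict 1 on $S$ and $p_0$ on $V\setminus S$. A vertex outside $B$ has no neighbor in $S$, so its neighbor term in (10) is at most $\delta\lambda$.

In the No case, take any $H$ and let $U=\{x\in V:\ell(H(x),1)\le(1-\delta)\lambda\}$. One of two things happens.

- **(i)** $\mu(U)\ge\delta$. The vertices with no neighbor in $U$ then have density below $\delta$. By Lemma 5, every other vertex client has loss at least $\lambda/\delta$.
- **(ii)** $\mu(U)<\delta$. Every vertex client outside $U$, and every uniform client, then has loss at least $(1-\delta)^2\lambda$.

**Part (a), $\beta\ge2\epsilon$.** Choose $\gamma\in(\beta,1)$ and $a=\epsilon/\gamma<1/2$. Let the remaining $1-\gamma$ fraction of clients be uniform.

In the Yes case, discard the vertex clients in $B$, whose mass is at most $\gamma a=\epsilon$. This gives

$$\frac{\mathrm{OPT}}\lambda\le\gamma\big(1-\mu(S)-\mu(B)\big)+(1-\gamma)\big(1-\mu(S)\big)+\delta\le1-\epsilon-\frac\epsilon\gamma+3\delta.$$

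In the No case, (i) gives $R_\beta(H)\ge(\gamma-\delta-\beta)\lambda/\delta\ge\lambda$, and (ii) gives

$$R_\beta(H)\ge(1-\beta-\delta)(1-\delta)^2\lambda.$$

The ratio between the No bound and the Yes bound tends to $\rho(\epsilon,\beta)$ as first $\delta\to0$ and then $\gamma\downarrow\beta$. Fix these constants so that it exceeds $\rho'$. Evaluating the output of an algorithm satisfying (4) then distinguishes the two cases.

**Part (a), $\beta<2\epsilon$.** Choose $\beta<\gamma<\min\{2\epsilon,1\}$ and $a=1/2$. Let the remaining clients hold only padding.

In the Yes case, discard the vertex clients outside $S$. Their mass is at most $\gamma(1/2+\delta)\le\epsilon$, so $\mathrm{OPT}\le\delta\lambda$. In the No case, both (i) and (ii) give $R_\beta(H)\ge(\gamma-\delta-\beta)(1-\delta)^2\lambda$. The ratio is unbounded as $\delta\to0$.

**Part (b).** Take $a=\min\{\epsilon,1/2\}$ and $\delta<\min\{a/2,1-\beta\}$. Use only vertex clients, and replace their examples labeled 1 by padding. Let $\mathcal H$ consist of the binary tables with at least $\delta n$ ones on $V$. Weighted error is linear in the table, so sorting gives an exact trainer.

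In the Yes case, $\mathbf 1_S\in\mathcal H$ errs only at clients in $B$, so $\mathrm{OPT}=0$. In the No case, every member of $\mathcal H$ has loss at least 1, in the same units, on at least a $1-\delta$ fraction of the clients. Its trimmed loss is therefore at least $1-\delta-\beta>0$. Again (4) would distinguish the two cases. □

### A.5 Proof of Theorem 3

**The population.** Choose a positive rational $\epsilon_0\in(\epsilon-\delta/3,\epsilon)$. Choose $m$ so that $\epsilon_0m$ is an integer and $1/(2\sqrt m)\le\delta/3$. The inputs are $[n]$, and $o(1)$ refers to $n\to\infty$ with $K,D,m$ fixed.

Draw $g:[n]\to\{0,1\}$ uniformly; it is nonconstant with probability $1-o(1)$. The class consists of $g$ and all *sparse* tables, meaning those with at most $D$ ones. Its VC dimension is at most $D+1$. The trainer breaks ties in a fixed order, with $g$ last.

All clients have the same labels $y_1,\dots,y_m$, of which $\epsilon_0m$ are 1. A client draws a hidden bit $z\sim\mathrm{Bernoulli}(\epsilon)$. It then draws each $x_i$ independently and uniformly from $g^{-1}(y_i\oplus z)$. Its loss under $g$ is $z$, so the population has $\mathrm{OPT}=0$.

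**An equivalent experiment.** Instead, draw the $Km$ inputs uniformly from $[n]$ and draw the bits $z_k$ independently. If the inputs are distinct, set $g(x_{ki})=y_i\oplus z_k$ and fill in the rest of $g$ with fair coins.

With probability $1-o(1)$, the inputs are distinct and both level sets of $g$ have size $n/2\pm n^{2/3}$. For each such outcome, the ratio of its probabilities in the original and new experiments is

$$\prod_{k,i}\frac{n/2}{|g^{-1}(y_i\oplus z_k)|}=1+o(1).$$

The two experiments are thus within $o(1)$ in total variation, and we use the new one.

**The trainer does not reveal $g$.** Condition on distinct inputs and on the protocol's randomness. Run the protocol with a trainer restricted to sparse tables. Its queries and output $H$ are then fixed, while the bits $z_k$ and the fair coins remain independent.

Fix a query $w$ and let $q=\lfloor D/m\rfloor$. Consider the table that is 1 exactly on the positive examples of the $q$ heaviest clients. It is sparse, has zero loss on those clients, and has loss $\epsilon_0$ on all others. If at most $q$ weights are positive, this table is optimal.

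Otherwise, rescale so that the $q$-th largest weight is 1, and put $w_k'=\min\{w_k,1\}$. The sparse table costs at most $\epsilon_0\sum_kw_k'$, while $g$ costs at least $\sum_kw_k'z_k$. Since $\sum_kw_k'\ge q$ and $\sum_k(w_k')^2\le\sum_kw_k'$, Hoeffding's inequality gives

$$\Pr[g\text{ is strictly better}]\le\exp\big(-2(\epsilon-\epsilon_0)^2q\big).$$

Set $c=(\epsilon-\epsilon_0)^2/m$. For large $D$, a union bound over $e^{cD}$ queries shows that the true run equals the restricted run with probability at least $1-\delta/2$.

**The output has high loss.** Regard $H(x)\in[0,1]$ as the probability of predicting 1, and let $\pi$ be its mean over $[n]$. By Hoeffding's inequality for the fair coins, with probability $1-o(1)$ its mean on each level set of $g$ is $\pi+o(1)$. Given either value of $z$, a fresh client therefore has expected loss

$$\epsilon_0(1-\pi)+(1-\epsilon_0)\pi+o(1)\ge\epsilon_0-o(1),$$

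with standard deviation at most $1/(2\sqrt m)$. Hence, for large $n$,

$$R_\beta(H)\ge(1-\beta)\epsilon_0-\mathbb E\big(\epsilon_0-F(H)\big)_+\ge(1-\beta)\epsilon-\delta.$$

This holds with probability at least $1-\delta$ over $g$, the sample and the protocol. Some fixed $g$ therefore satisfies the theorem. □
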